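\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Cheb}{\mathsf T}
\newcommand{\Rl}{\mathbb R}

\begin{document}

\title{\bf Minimax Confidence Intervals for Bracketing in Difference-in-Differences with Many Control Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bracketing replaces parallel trends with the assumption that, in each period, the treated group's untreated trend lies within the range of the control trends. The resulting bounds are sums of maxima and minima, and sampling noise pushes their estimates outward. We determine how much of this bias a valid confidence interval can remove in the worst case. We consider $K\to\infty$ control groups and $T$ periods, with independent Gaussian trend estimates of equal known variance. If $\log(eT)=K^{a+o(1)}$, the minimax excess length is asymptotically a fraction $\rho(a)$ of that of the intersection-union interval. This fraction equals $\sqrt{1-a}-\sqrt a$ for $a\le 1/5$, is given by a planar obstacle problem for $1/5<a<1/2$, and is zero for $a\ge1/2$. The uncorrected interval is therefore asymptotically minimax, including its constant, at every horizon polynomial in $K$. Its order can be improved only once $T$ reaches $\exp(K^{1/2+o(1)})$. For $\log T\ge\sqrt K$, the minimax excess per period is $K^{1/4}/\sqrt{\log T}$ standard errors, up to powers of $\log\log T$. In the same model, $\rho$ also gives the minimax error for the value of the best treatment rule with $K$ arms and $T$ strata.
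\end{abstract}

\noindent{\it Keywords:} bias correction, minimax theory, partial identification, union bounds, winner's curse

\section{Introduction}

A difference-in-differences (DID) analysis is only as credible as its choice of control group. Building on Hasegawa et al.\ (2019), Ye et al.\ (2020) proposed using two control groups whose trends lie on opposite sides of the treated group's untreated trend. This bounds the treatment effect without requiring either group to move in parallel with the treated group. Two groups can suffice when one latent factor drives the trends. With several factors, the treated group's loadings must lie in the convex hull of the control loadings. An investigator who cannot tell which controls are needed is led to include many of them, such as all untreated states or industries.

With $K$ control groups and $T$ periods, the identified set runs from the smallest to the largest of $K^T$ bounding parameters. Ye et al.\ call such sets \emph{union bounds}. The intersection-union interval of Berger and Hsu (1996) is valid for them, but it incurs the winner's curse once in every period. Ye et al.\ found it especially conservative when there are many bounding parameters, and they proposed a bootstrap that moves the endpoints inward. This raises a basic question. How much of the extra length is due to the method, and how much must be paid by every valid interval?

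Union bounds also arise in the robust DID methods of Rambachan and Roth (2023) and Ban et al.\ (2026), and Liu (2025) studies convex combinations of many control trends. Bei (2024) constructs intervals that improve on the intersection-union interval at many parameter values. Hirano and Porter (2012) rule out unbiased estimation of nonsmooth bounds, and Fang and Santos (2019) characterize when the standard bootstrap is consistent. These results do not give the smallest attainable length.

Minimax estimation rates are known at two edges of the problem. For $K=2$, the nonsmooth part of the bounds is the $\ell_1$ norm of a normal mean. Following Lepski et al.\ (1999), Cai and Low (2011) show that its error per period can be reduced to order $1/\sqrt{\log T}$, so a long horizon helps. For $T=1$, Carpentier et al.\ (2021) show that an error of order $\sqrt{\log K}$ is unavoidable. We know of no earlier result that describes how these two effects interact.

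Here we determine the interaction in the Gaussian model with independent errors of equal known variance, as $K\to\infty$ and for any growth of $T$. We obtain the exact limiting ratio of the minimax excess length to that of the intersection-union interval. The ratio tends to one if and only if $\log(eT)=K^{o(1)}$. It stays away from zero until $\log T$ reaches $K^{1/2+o(1)}$. Past this threshold we find the rate up to powers of $\log\log T$. Thus, with many control groups and a polynomial horizon, no valid bias correction reduces the worst-case excess length by any fixed fraction.

The exponent $1/2$ comes from the fact that approximating the OR of $K$ bits requires a polynomial of degree of order $\sqrt K$ (Linial and Nisan, 1990; Nisan and Szegedy, 1994). The closest statistical precedent is noisy population recovery, where estimating the probability that $K$ bits all vanish takes $\exp\{\Theta(K^{1/3})\}$ samples (Polyanskiy et al., 2017; De et al., 2020). We borrow from that work the combination of duality and complex analysis. Our threshold is higher because the means vary continuously. We also use the moment matching of Lepski et al.\ (1999), and the idea of composing OR with a one-sided inner construction (Bun and Thaler, 2013; Sherstov, 2013). Our inner problem is a relative of the one treated at the level of rates by Carpentier et al.\ (2021), and we solve it with the Bergman kernel approximation of Demailly (1992). The main step specific to this article is a reduction, in both directions, from inference over $T$ periods to this one-coordinate problem.

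Section~\ref{sec:review} sets out the model. Section~\ref{sec:main} gives the main results and an interval that attains the upper bounds. Section~\ref{sec:value} applies them to treatment rules, and Section~\ref{sec:disc} discusses what remains open. The Supplement contains all proofs.

\section{Review: Bracketing and Union Bounds}\label{sec:review}

Treatment begins between periods $0$ and $1$, and outcomes are observed through period $T$. The group label $G$ is either $trt$ or one of the never-treated groups $1,\dots,K$. With potential outcomes $Y_t^{(1)}$ and $Y_t^{(0)}$, the target is $ATT_T=E[Y_T^{(1)}-Y_T^{(0)}\mid G=trt]$. Write $\Delta_t(g)=E[Y_t^{(0)}-Y_{t-1}^{(0)}\mid G=g]$.

\begin{assum}[bracketing]\label{as}
For $t=1,\dots,T$, $\ \min_k\Delta_t(k)\le\Delta_t(trt)\le\max_k\Delta_t(k)$.
\end{assum}

For $K=2$ this is the monotone trends assumption of Ye et al.\ (2020). Suppose that untreated means follow a factor model $\alpha_t+\eta_g+\lambda_g^\top F_t$. By the separating hyperplane theorem, Assumption~\ref{as} holds for every path of the factors exactly when $\lambda_{trt}$ lies in the convex hull of $\lambda_1,\dots,\lambda_K$.

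Put $\theta_{tk}=\Delta_t(k)$ for $k\ge1$, and $\theta_{t0}=E[Y_t-Y_{t-1}\mid G=trt]$. Maxima and minima over $k$ always exclude $k=0$. We have $ATT_T=\sum_t\{\theta_{t0}-\Delta_t(trt)\}$, and only Assumption~\ref{as} restricts $\Delta_t(trt)$. Hence the identified set is
\[
\Psi(\theta)=\Big[\sum_{t=1}^T(\theta_{t0}-\max_k\theta_{tk}),\ \sum_{t=1}^T(\theta_{t0}-\min_k\theta_{tk})\Big].
\]

We work with the usual normal approximation to the estimated trends:
\begin{equation}\label{model}
X_{tk}\sim N(\theta_{tk},\sigma^2)\ \text{ independently},\qquad t=1,\dots,T,\quad k=0,\dots,K.
\end{equation}
Here $\theta$ is unrestricted and $\sigma$ is known. Section~\ref{sec:scope} considers other error structures.

Fix $\alpha\in(0,1/4]$. A possibly randomized interval $CI$ is \emph{valid} if $\Pr_\theta(\psi\in CI)\ge1-\alpha$ for all $\theta$ and all $\psi\in\Psi(\theta)$. We measure its excess length per endpoint and per period, in standard errors:
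\[
e(CI)=\inf\Big\{x\ge0:\ \sup_\theta{\Pr}_\theta\big(|CI|>|\Psi(\theta)|+2T\sigma x\big)\le\alpha\Big\}.
\]
The \emph{minimax excess} $\Ex(K,T)$ is the infimum of $e(CI)$ over valid intervals. It does not depend on $\sigma$.

The intersection-union interval $CI_{IU}$ extends $\Psi(X)$ by $z_{1-\alpha/2}\sigma\sqrt{2T}$ at each end. The range of $K$ independent standard normal variables has variance at most $2$. Its mean is at most, and asymptotically equal to, $2\sqrt{2\log K}$. The range is also subadditive, so $\theta=0$ is the worst case, and
\begin{equation}\label{IU}
e(CI_{IU})=\{1+o(1)\}\sqrt{2\log K}\qquad\text{as $K\to\infty$, uniformly in $T$.}
\end{equation}

Throughout, $L=\log(eT)$. The positive constants $c$ and $C$ depend at most on $\alpha$ and may change from line to line.

\section{The Limits of Bias Correction}\label{sec:main}

\subsection{Minimax Excess Length}

The answer involves one universal function. Define
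\[
m(x)=\begin{cases}-1/2,&x\le0,\\ x^2-1/2,&0\le x\le1/2,\\ -(1-x)^2,&1/2\le x\le1,\\ 0,&x\ge1.\end{cases}
\]
Let $\mathcal V$ be the set of subharmonic functions $v$ on the complex plane such that
\[
v(x+iy)\le y^2+m(x)\ \text{ for all real }x,y,\qquad v(x)\le-1\ \text{ for }x\le0.
\]
Let $u=\sup_{v\in\mathcal V}v$ be the solution of this obstacle problem.

\begin{lemma}\label{lem:u}
(a) We have $u\in\mathcal V$ and $u\ge-1$. If $x\le0$ and $|z-x|<1$, then $u(z)\le-1+C|z-x|^{1/2}$.\\
(b) On $[0,1]$, $u$ increases continuously and strictly from $-1$ to $0$, and $c\sqrt x\le u(x)+1\le C\sqrt x$. On $[1/2,1]$, $u(x)=-(1-x)^2$.
\end{lemma}

Let $u^{-1}$ be the inverse of $u$ on $[0,1]$, and set
\[
\rho(a)=\sqrt{1-a}\ u^{-1}\!\Big(\frac{-a}{1-a}\Big)\ \text{ for }0\le a\le\tfrac12,\qquad \rho(a)=0\ \text{ for }\tfrac12\le a\le\infty.
\]
By Lemma~\ref{lem:u}, $\rho$ decreases continuously and strictly from $1$ to $0$ on $[0,1/2]$, where it is of order $(1-2a)^2$. Moreover,
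\[
\rho(a)=\sqrt{1-a}-\sqrt a\qquad\text{for }0\le a\le1/5.
\]

\begin{theorem}\label{th:main}
In model \eqref{model}, let $K\to\infty$, and let $T=T_K\ge1$ satisfy $\log L/\log K\to a\in[0,\infty]$. Then
\[
\frac{\Ex(K,T)}{\sqrt{2\log K}}\longrightarrow\rho(a).
\]
\end{theorem}

The lower bound requires only coverage of $ATT_T$. The interval that attains it covers the whole identified set with probability $1-\alpha$. The theorem therefore holds under either notion of coverage. Passing to subsequences and using \eqref{IU} gives the following.

\begin{cor}\label{cor:IU}
In model \eqref{model}, as $K\to\infty$, the ratio $\Ex(K,T)/e(CI_{IU})$ tends to one if and only if $\log L/\log K\to0$. Its lower limit is positive if and only if $\limsup\log L/\log K<1/2$.
\end{cor}

For example, halving the worst-case excess of $CI_{IU}$ requires $\log T\ge K^{a-o(1)}$ with $a=(4-\sqrt7)/8\approx0.17$. The next theorem covers horizons past the threshold.

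\begin{theorem}\label{th:super}
In model \eqref{model}, for all sufficiently large $K$ and all $T$ with $L\ge\sqrt K$,
\[
\frac{c}{(\log K)^{3/2}}\,\frac{K^{1/4}}{\sqrt L}\ \le\ \Ex(K,T)\ \le\ C(\log L)^2\,\frac{K^{1/4}}{\sqrt L}.
\]
\end{theorem}

In particular, for $\Ex(K,T)\to0$ it is necessary that $L\ge K^{1/2-o(1)}$, and it is sufficient that $L/(\sqrt K\log^4K)\to\infty$.

\subsection{Estimation and Inference}

We first describe the construction informally. To locate $\max_k\theta_{tk}$, it is enough to estimate, for each level $v$, the indicator that no control trend exceeds $v$. Averaging over $T$ periods tolerates a variance of almost $T$ in each period. This is enough to estimate, without bias, polynomials of degree about $L$ in a smoothed count of the trends above $v$. A Chebyshev polynomial of that degree separates a count of zero from counts between $1$ and about $L^2$. It explodes at larger counts, so these must be screened out by a test with error about $e^{-L}$. The bias that remains is the smallest height at which $L^2$ elevated trends can be detected with this confidence.

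This also suggests the explicit part of $\rho$. Let $L=K^a$, and count the estimates above $\sqrt{2(1-a)\log K}$. Noise contributes at most about $K^a$ of them. A set of $K^{2a}$ trends at height $r\sqrt{2\log K}$ contributes about $K^{2a-(\sqrt{1-a}-r)^2}$. The two counts balance at $r=\sqrt{1-a}-\sqrt a$. Near $a=1/2$ counting is no longer optimal, and the obstacle problem supplies a better test.

The formal procedure treats one period at a time. Take $\sigma=1$, let $X\sim N(\vartheta,I_K)$ be the control estimates, and put $M=\max_k\vartheta_k$. The inputs are $\gamma\in(0,1/3]$, $\eta\in(0,1]$, $\delta\ge0$, an integer $1\le s\le K$, and a screening rule $\chi:\Rl^K\to\{0,1\}$. Write $\Cheb_D$ for the Chebyshev polynomial of degree $D$. The function $\hat H$, defined in \eqref{H} below, gives an unbiased estimate of a smoothed step function.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
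{\bf Algorithm 1: Screened Chebyshev estimate of the largest trend}
\begin{enumerate}
\item Set $R=K/(\gamma\eta)$, $\ell=\log R$, $\epsilon=R^{-2}$ and $D=\lceil\sqrt s\log(2/\epsilon)\rceil$.
\item Split $X$ at random into independent normal vectors $X^{(1)},X^{(2)},X^{(3)}$ with mean $\vartheta$ and covariances $I/\gamma$, $I/(1-2\gamma)$, $I/\gamma$. Let $\tilde M=\max_kX^{(1)}_k$.
\item Expand $Q(x)=\Cheb_D\{1+2(1-x)/s\}/\Cheb_D(1+2/s)$ as $\sum_{j\le D}c_j\binom xj$.
\item With $I$ ranging over subsets of $\{1,\dots,K\}$ of size at most $D$, compute
\[
\hat F(v)=\chi(X^{(2)}-v\mathbf 1)\sum_{I}c_{|I|}\prod_{k\in I}\hat H(X^{(3)}_k-v-\delta).
\]
\item Return $\hat M=\tilde M+R-\int_{\tilde M-R}^{\tilde M+R}\hat F(v)\,dv$.
\end{enumerate}}}
\medskip

Step 2 is possible because the precision-weighted mean of the three vectors is sufficient and has the law of $X$.

\begin{prop}\label{prop:up}
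Let $K\ge2$. Suppose that $\Pr\{\chi(X^{(2)})=0\}\le e^{-8\sqrt s\,\ell^2}$ whenever $M\le0$. Suppose also that $\Pr\{\chi(X^{(2)})=1\}\le e^{-8\sqrt s\,\ell^2}$ whenever more than $s$ coordinates of $\vartheta$ exceed $\delta$.\\
(a) For every $\vartheta$,
\[
-\delta-11\eta\le E\hat M-M\le9\eta,\qquad \mathrm{Var}(\hat M)\le V:=\exp\{C\sqrt s\,\ell^3/(\gamma\eta^2)\}.
\]
(b) Let $\hat M_t$ and $\hat M_t'$ be the outputs for the control estimates of period $t$ and for their negatives. Put $w=T(\delta+11\eta)+\{2T(V+1)/\alpha\}^{1/2}$. Then
\[
CI=\Big[\sum_t(X_{t0}-\hat M_t)-w,\ \sum_t(X_{t0}+\hat M_t')+w\Big]
\]
covers $\Psi(\theta)$ with probability at least $1-\alpha$, and $e(CI)\le\delta+20\eta+C\sqrt{V/T}$.
\end{prop}

The role of this interval is to show that the lower bounds can be attained. Its constants are large, and we do not propose it for routine use.

\subsection{Assessing the Scope of the Results}\label{sec:scope}

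\subsubsection{Bootstrap Bias Correction}

The lower bounds apply to all procedures, including those based on resampling. The full-sample bootstrap recommended by Ye et al.\ (2020) illustrates the cost of correcting too much. In model \eqref{model} with $K\to\infty$, its worst-case coverage tends to zero (Section~\ref{s:boot}). This does not contradict their theorem, which fixes the number of bounding parameters and, for this bootstrap, requires them to be well separated.

\subsubsection{Dependence and Nonnormality}

Suppose that $X$ is Gaussian with a known covariance matrix whose eigenvalues lie in $[\sigma_-^2,\sigma_+^2]$. This allows unequal group sizes and correlation across both groups and periods. Measured in outcome units, the minimax excess then lies between $\sigma_-\Ex(K,T)$ and $\sigma_+\Ex(K,T)$. If $\sigma_+/\sigma_-$ is bounded, the threshold $a=1/2$ and the rates are therefore unchanged. The threshold also persists for repeated cross sections with equal variances. We claim the exact constant $\rho(a)$ only for model \eqref{model}.

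For fixed $K$ and $T$, our intervals also extend to uniformly asymptotically normal estimates with an estimated covariance matrix. Section~\ref{s:dep} proves these statements.

\section{Application to the Value of a Treatment Rule}\label{sec:value}

Now let $t$ index $T$ equally large covariate strata, let $k$ index $K$ treatments, and let $\theta_{tk}$ be a mean response. The value of the best individualized rule is $\mathrm{val}(\theta)=T^{-1}\sum_t\max_k\theta_{tk}$. Luedtke and van der Laan (2016) study inference for optimal values in the presence of ties. Kong et al.\ (2020) show that, in linear models with Gaussian covariates, the optimal value can be estimated before a good rule can be learned. For unstructured strata, the next result gives the exact first-order error.

\begin{cor}\label{cor:val}
Under the conditions of Theorem~\ref{th:main},
\[
\inf_{\hat v}\sup_\theta E_\theta|\hat v-\mathrm{val}(\theta)|=\{\rho(a)/2+o(1)\}\,\sigma\sqrt{2\log K}.
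\]
\end{cor}

When $a=0$, it is asymptotically minimax to subtract half of the largest possible bias from the plug-in estimate. Pooling polynomially many strata then gives no first-order gain in the worst case.

\section{Concluding Remarks}\label{sec:disc}

The conservativeness of the intersection-union interval is usually regarded as a defect of that method. In the Gaussian model with many control groups and a polynomial horizon, its worst-case excess length is instead a feature of the problem. This has a consequence for design. Adding control groups makes bracketing more plausible, but it costs about $\sqrt{2\log K}$ standard errors per period at each end in the worst case, beyond any widening of the identified set.

Our results concern the worst case. They leave room for intervals that are shorter at particular configurations, such as exact parallel trends. We have not removed the logarithmic factors in Theorem~\ref{th:super}, found the exact order of $\Ex(K,T)$ when $L=K^{1/2+o(1)}$, or determined the constant under correlated errors.

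\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ban, K., K\'edagni, D., Chen, Z., and Denteh, A. (2026). From pre-trends to bounds: Robust difference-in-differences. arXiv:2211.06710.

Bei, X. (2024). Inference on union bounds with applications to DiD, RDD, bunching, and structural counterfactuals. Working paper.

Berger, R. L. and Hsu, J. C. (1996). Bioequivalence trials, intersection-union tests and equivalence confidence sets. {\it Statistical Science} 11.

Bun, M. and Thaler, J. (2013). Dual lower bounds for approximate degree and Markov--Bernstein inequalities. {\it ICALP}.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Annals of Statistics} 39.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. (2021). Estimating minimum effect with outlier selection. {\it Annals of Statistics} 49.

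De, A., O'Donnell, R., and Servedio, R. A. (2020). Sharp bounds for population recovery. {\it Theory of Computing} 16.

Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. {\it Journal of Algebraic Geometry} 1.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. {\it Review of Economic Studies} 86.

Hasegawa, R. B., Webster, D. W., and Small, D. S. (2019). Evaluating Missouri's handgun purchaser law: A bracketing method for addressing concerns about history interacting with group. {\it Epidemiology} 30.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. {\it Econometrica} 80.

Kong, W., Valiant, G., and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. {\it AISTATS}.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probability Theory and Related Fields} 113.

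Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. {\it Combinatorica} 10.

Liu, Y. (2025). Synthetic parallel trends. Working paper.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. {\it Annals of Statistics} 44.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. {\it Computational Complexity} 4.

Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. {\it Mathematische Zeitschrift} 195.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. {\it COLT}. arXiv:1702.05574.

Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. {\it Review of Economic Studies} 90.

Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.

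Sherstov, A. A. (2013). Approximating the AND-OR tree. {\it Theory of Computing} 9.

Sion, M. (1958). On general minimax theorems. {\it Pacific Journal of Mathematics} 8.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Annals of Mathematical Statistics} 36.

Ye, T., Keele, L., Hasegawa, R., and Small, D. S. (2020). A negative correlation strategy for bracketing in difference-in-differences. arXiv:2006.02423.

\endgroup

\newpage
\begin{center}{\Large\bf Supplement}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Additional Details}

\subsection{The full-sample bootstrap}\label{s:boot}

Let $\sigma=1$ and $\lambda=\sqrt{2\log K}$. Take $\theta_{t1}=0.9\lambda$ for all $t$, and set all other entries to zero. The lower end of $\Psi(\theta)$ is $-0.9T\lambda$. Its plug-in estimate is $-T\lambda\{1+o_p(1)\}$.

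In model \eqref{model}, a bootstrap draw is $X$ plus fresh noise, and so has marginal variance $2$. The bootstrap version of the estimate is thus $-\sqrt2\,T\lambda\{1+o_p(1)\}$. The same holds for its conditional quantiles at all levels in $[1-\alpha,1-\alpha/2]$. The lower limit of Ye et al.\ is twice the estimate minus such a quantile, which is $-(2-\sqrt2)T\lambda\{1+o_p(1)\}$. Since $2-\sqrt2<0.9$, the interval misses the lower end of $\Psi(\theta)$ with probability tending to one.

\subsection{Other error structures}\label{s:dep}

Suppose $\sigma_-^2I\preceq\Sigma\preceq\sigma_+^2I$. Adding independent Gaussian noise turns covariance $\sigma_-^2I$ into $\Sigma$, and turns $\Sigma$ into $\sigma_+^2I$. Randomized intervals are allowed, so the comparison in Section~\ref{sec:scope} follows.

In repeated cross sections, the group \emph{levels} have independent Gaussian errors of equal variance. The covariance matrix of the trends then has bounded eigenvalues, so the upper bound of Theorem~\ref{th:main} holds up to a constant. For the lower bound with $T\ge2$, set the control levels at the odd times $t<T$ equal to $\lfloor T/2\rfloor$ free vectors, and set all other levels to zero. Then $|\Psi|$ is twice the sum of the ranges of these vectors. The lower-bound proof uses the interval only through its length, as an estimate of such a sum, and so it applies up to a constant. The case $T=1$ reduces to \eqref{model} by fixing the levels at time zero.

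Finally, fix $K$ and $T$, and let the sample size $N$ grow. Suppose that $\xi_N=\sqrt N(X-\theta)$ is uniformly asymptotically normal with covariance $\Sigma\preceq\sigma_+^2I$, and that $\hat\Sigma$ is uniformly consistent. Choose $\sigma>\sigma_+$, and truncate the eigenvalues of $\hat\Sigma$ at a level between $\sigma_+^2$ and $\sigma^2$. Add to $X$ Gaussian noise with covariance $(\sigma^2I-\hat\Sigma)/N$.

The scaled error then has density $E\,\phi_{\sigma^2I-\hat\Sigma}(x-\xi_N)$, where $\phi_A$ is the $N(0,A)$ density. Along any sequence of distributions on which $\Sigma$ converges, this tends pointwise to $\phi_{\sigma^2I}(x)$. By Scheff\'e's lemma and compactness, the data are uniformly within $o(1)$ in total variation of model \eqref{model} with standard error $\sigma/\sqrt N$. The coverage and length guarantees therefore hold with probability errors $o(1)$.

\section{Technical Proofs}

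We take $\sigma=1$. Let $Z,Z'$ be independent standard normal variables with density $\phi$, and write $Sg(\theta)=Eg(\theta+Z)$.

We use the following identity twice. Let $f$ be entire and real on $\Rl$, with $E|f(\theta+bZ+ibZ')|<\infty$. Rotation invariance and the mean value property give
\begin{equation}\label{deconv}
E\hat f(\theta+bZ)=f(\theta),\qquad\text{where }\hat f(x)=Ef(x+ibZ').
\end{equation}
The function $\hat f$ is real by symmetry.

\subsection{Proof of Lemma~\ref{lem:u}}

The facts about subharmonic functions used here are in Ransford (1995, Chapters 3 and 4).

(a) The constant $-1$ belongs to $\mathcal V$, so $u\ge-1$. Fix $x\le0$, and consider the unit disc about $x$, slit along its left radius. Every $v\in\mathcal V$ is at most $-1$ on the slit and at most $1$ on the circle. The square-root map to a half-disc shows that the harmonic measure of the circle at $z$ is at most $C|z-x|^{1/2}$. Hence $v(z)\le-1+C|z-x|^{1/2}$.

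This bound and the continuous bound $y^2+m(x)$ both pass to the upper semicontinuous regularization of $u$. The regularization is subharmonic. It therefore belongs to $\mathcal V$ and equals $u$.

(b) Since $m$ is nondecreasing, $u(\cdot-t)\in\mathcal V$ for $t\ge0$. Thus $u$ is nondecreasing on $\Rl$. It is right continuous because it is upper semicontinuous. It is left continuous because a line segment is non-thin at its endpoint, which means that $\limsup_{x'\uparrow x}u(x')=u(x)$.

Two explicit members of $\mathcal V$ give lower bounds. The first is $y^2-(1-x)_+^2$. It is continuously differentiable with nonnegative Laplacian, and it meets the constraints because $-(1-x)^2\le x^2-1/2$. It equals the obstacle on $[1/2,1]$, so $u(x)=-(1-x)^2$ there.

The second is $-1+\mathrm{Re}\sqrt{z(1-z)}$, with the principal square root. It is subharmonic and equals $-1$ on $(-\infty,0]$. For $\zeta=z(1-z)=1/4-(z-1/2)^2$ we have
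\[
\mathrm{Re}\sqrt\zeta=\{(|\zeta|+\mathrm{Re}\,\zeta)/2\}^{1/2}\le(1/4+y^2)^{1/2}\le1/2+y^2,
\]
so it lies below the obstacle. Hence $u(x)+1\ge\sqrt{x(1-x)}$. With part (a), these two examples show that $u(0)=-1$ and that $u(x)+1$ is of order $\sqrt x$ on $[0,1]$.

It remains to prove strict monotonicity. Suppose that $u$ is constant on $[x_1,x_2]\subset[0,1]$, with $x_1<x_2$ and $x_2$ maximal. Then $u(x_2)\le m(x_1)<m(x_2)$, and in particular $0<x_2<1$. On a small disc about $x_2$, the supremum of $u$ is less than the infimum of the obstacle. The Poisson modification of $u$ on this disc belongs to $\mathcal V$ and is at least $u$, so it equals $u$. Thus $u$ is real analytic near $x_2$. It is then constant slightly beyond $x_2$, a contradiction. \qed

\subsection{A one-coordinate lemma}

For densities $f_0>0$ and $f_1$, define
\[
\mathcal D(f_1,f_0)=\int\min\{(f_1-f_0)^2/f_0,\ |f_1-f_0|\}.
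\]

\begin{lemma}\label{lem:one}
Fix $x_0\in(0,1)$. For $\Lambda>0$, put $h=e^{-\Lambda}$, $\tau=\sqrt{2\Lambda}$ and $\delta=x_0\tau$.\\
(a) Fix $\beta\in(0,1)$. For all large $\Lambda$ there is a function $g$ with $|g|\le1/2$ and $Sg\ge0$ on $\Rl$, such that
\[
Sg\le h\ \text{ and }\ S(g^2)\le h\ \text{ on }(-\infty,0],\qquad Sg\ge e^{\Lambda\{u(x_0)-3\beta\}}\ \text{ on }[\delta,\infty).
\]
(b) Let $0<q\le1$ satisfy $h/q>3e^{\Lambda u(x_0)}$. Then there are probability measures $G_0$ on $(-\infty,0]$ and $G_1$ on $(-\infty,\tau]$ with
\[
G_1[\delta,\tau]\ge q,\qquad \mathcal D(G_1*\phi,G_0*\phi)\le52h.
\]
\end{lemma}

\begin{proof}
(a) We use the one-variable case of the extension theorem of Ohsawa and Takegoshi (1987). If $U$ is subharmonic on the plane and $U(z_0)$ is finite, there is an entire $f$ with $f(z_0)=1$ and
\[
\int|f|^2e^{-U}(1+|z-z_0|^2)^{-2}\,dx\,dy\le Ce^{-U(z_0)},
\]
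where $C$ is an absolute constant.

Take $U=(1-\beta)\Lambda u$. Let $(f_j)$ be an orthonormal basis of the entire functions that are square integrable with weight $e^{-U}(1+|z|^2)^{-2}$. Then
\[
B(z):=\sum_j|f_j(z)|^2=\sup_{\|f\|\le1}|f(z)|^2.
\]
Since $u\le0$ on $[0,1]$, the extension theorem gives $B(x)\ge ce^{\Lambda u(x)}$ there. The mean value inequality on a disc of radius $\Lambda^{-2}$ gives
\[
B(z)\le C\Lambda^4(1+|z|^2)^2\exp\Big\{\sup_{|z'-z|\le\Lambda^{-2}}U(z')\Big\}.
\]
The function $m$ is $1$-Lipschitz and at least $-1/2$. So the supremum is at most
\[
\Lambda\{m(x)+\beta/2+(1-\beta)y^2\}+y^2+C.
\]
For real $z\le0$ it is at most $-(1-\beta)\Lambda+C$, by Lemma~\ref{lem:u}(a).

Define the entire function $F(z)=e^{-z^2}\sum_jf_j(z)\overline{f_j(\bar z)}$. On the real line, $F(x)=e^{-x^2}B(x)\ge0$. In general $|F(z)|\le e^{y^2-x^2}\{B(z)B(\bar z)\}^{1/2}$. For large $\Lambda$ we therefore have
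\begin{gather}
|F(x+iy)|\le\exp\big[\Lambda\{m(x)+\beta+(1-\beta/2)y^2\}\big],\label{F1}\\
F(x)\le C\Lambda^4e^{\beta\Lambda}h\quad(x\le0),\qquad F(x)\ge ce^{\Lambda u(x)}\quad(0\le x\le1).\label{F2}
\end{gather}

Let $g_0(t)=EF\{(t+iZ)/\tau\}$. By \eqref{deconv} and \eqref{F1}, $Sg_0(\theta)=F(\theta/\tau)$. The bound \eqref{F1} also allows us to shift the contour. For all real $r$ and $x$,
\[
g_0(\tau r)=\sqrt{\Lambda/\pi}\int F(x+iy)\,e^{\Lambda(x+iy-r)^2}dy,
\]
and hence $|g_0(\tau r)|\le\sqrt{2/\beta}\,\exp[\Lambda\{\beta+m(x)+(x-r)^2\}]$. Choose $x=r/2$ if $0\le r\le1$, and $x=r$ otherwise. This gives
\begin{equation}\label{g0}
g_0(t)^2\le(2/\beta)\,e^{2\beta\Lambda}\min\{1,he^{t_+^2/2}\}.
\end{equation}
The minimum in \eqref{g0} is nondecreasing in $t$, and its mean at $t=Z$ is at most $(2+\tau)h$.

Now set $g=e^{-2\beta\Lambda}g_0+\frac14\mathbf 1_{(\tau,\infty)}$. Clearly $Sg\ge0$. For large $\Lambda$, the upper bounds on $|g|$, $Sg$ and $S(g^2)$ follow from \eqref{F2}, \eqref{g0} and $\Pr(Z>\tau)\le h$. The lower bound on $[\delta,\tau]$ follows from \eqref{F2} and the monotonicity of $u$. On $[\tau,\infty)$ we have $Sg\ge1/8$.

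\medskip
(b) Let $\mathcal G$ be the convex set of pairs of finitely supported probability measures with $G_0(-\infty,0]=1$ and $G_1[\delta,\infty)\ge q$. Write $f_j=G_j*\phi$. For $|g|\le1$, define
\[
J(g,G)=\int\{g(f_1-f_0)-g^2f_0\}.
\]
This is affine in $G$. It is concave and upper semicontinuous in $g$ on the weak-star compact unit ball of $L^\infty$. The Kneser--Fan minimax theorem (see Sion, 1958) gives $\inf_G\max_gJ=\max_g\inf_GJ$. We claim that this value is less than $h$.

Suppose not, and take $g$ with $\inf_GJ(g,G)\ge h$. Put $i_0=\inf_\Rl Sg$, $i_1=\inf_{[\delta,\infty)}Sg$ and $k=q(i_1-i_0)$. Then
\[
(Sg-i_0)+S(g^2)\le k-h\qquad\text{on }(-\infty,0].
\]
Both terms on the left are nonnegative, so $k\ge h$. Multiply $g$, and with it $i_0$, by $h/k$. We now have $0\le Sg-i_0\le h$ and $S(g^2)\le h$ on $(-\infty,0]$, while $Sg(\delta)-i_0\ge h/q$. Also $|i_0|\le|Sg(0)|+h\le2\sqrt h$.

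Let $w=(g-i_0)/3$, and let $W(z)=\int w(t)\phi(t-z)\,dt$, which is entire. Then $|w|\le1$ and $W(\delta)\ge h/(3q)$. On $(-\infty,0]$ we have $S(w^2)\le h$ and $|W|\le h$. Moreover,
\[
|W(\tau x+i\tau y)|\le e^{\Lambda y^2}E|w(\tau x+Z)|\le e^{\Lambda\{y^2+m(x)\}}.
\]
The last inequality is immediate for $x\le0$ and for $x\ge1$. For $0<x<1$, change measure to $N(0,1)$ and apply H\"older's inequality with exponents $1/b$ and $1/(1-b)$, where $b=\min(1/2,1-x)$. Since $|w|^{1/b}\le w^2$, the result is
\[
E|w(\tau x+Z)|\le h^b\exp\{\Lambda x^2b/(1-b)\}=e^{\Lambda m(x)}.
\]
It follows that $\Lambda^{-1}\log|W(\tau z)|$ belongs to $\mathcal V$. Thus $h/(3q)\le e^{\Lambda u(x_0)}$, contrary to assumption. This proves the claim.

Maximizing the integrand of $J$ pointwise shows that $\max_gJ\ge\mathcal D(f_1,f_0)/4$. Some pair in $\mathcal G$ therefore has $\mathcal D\le4h$. For this pair,
\[
\tfrac12G_1(\tau,\infty)\le\int_\tau^\infty f_1\le2\int_\tau^\infty f_0+\mathcal D\le6h.
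\]
Move the mass of $G_1$ beyond $\tau$ to the point $\tau$. This changes $f_1$ by at most $24h$ in $L^1$. The integrand of $\mathcal D$ is $2$-Lipschitz in $f_1$, so afterwards $\mathcal D\le52h$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:up}}

(a) \emph{The smoothed step.} Let $\epsilon'=\epsilon^5/(32K)$ and $J=\lceil\log(4/\epsilon')\rceil$, so that $J\le C\ell$. Let $\kappa$ be the density proportional to $\{\sin(4x/\eta)/(4x/\eta)\}^{2J}$, and define
\begin{equation}\label{H}
H(x)=\int_{-\infty}^{x-\eta}\kappa,\qquad \hat H(x)=EH(x+iZ/\sqrt\gamma).
\end{equation}
Since $\sin y/y\ge1/2$ for $|y|\le1$, the mass of $\kappa$ outside $[-\eta,\eta]$ is at most $4^{1-J}\le\epsilon'$. Hence $H\le\epsilon'$ on $(-\infty,0]$, and $H\ge1-\epsilon'$ on $[2\eta,\infty)$.

The function $H$ extends to an entire function of exponential type $\omega=8J/\eta$ that is bounded by one on $\Rl$. The Phragm\'en--Lindel\"of principle gives $|H(x+iy)|\le e^{\omega|y|}$. So $|\hat H|\le2e^{\omega^2/(2\gamma)}$, and \eqref{deconv} gives $E\hat H(X_k^{(3)}-\delta)=H(\vartheta_k-\delta)$.

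\emph{The polynomial.} We have $Q(0)=1$ and
\[
\Cheb_D(1+2/s)\ge\tfrac12(1+2/\sqrt s)^D\ge\tfrac12e^{D/\sqrt s}\ge1/\epsilon.
\]
Thus $|Q|\le\epsilon$ on $[1,s+1]$. All roots of $Q$ lie in that interval, so $|Q|\le K^D$ on $[0,K]$. We also have $\Cheb_D(1+2x)\le e^{2D\sqrt x}$ for $x\ge0$, and $D\le2\sqrt s\log(2/\epsilon)$. Therefore
\begin{equation}\label{Qgrow}
|Q(i+j)|\le(2/\epsilon)^{4j}\qquad\text{for integers }0\le i\le s,\ j\ge0.
\end{equation}
Since $D\le6\sqrt s\,\ell$, both errors of $\chi$ are at most $\epsilon K^{-D}$.

\emph{The mean of $\hat F$.} Let $N$ be a sum of independent Bernoulli variables with means $H(\vartheta_k-\delta)$. The expectation of $\binom Nj$ is the $j$th elementary symmetric function of these means. By independence,
\[
E\hat F(0)=E\chi(X^{(2)})\cdot EQ(N).
\]
If more than $s$ coordinates exceed $\delta$, this has absolute value at most $\epsilon K^{-D}K^D=\epsilon$.

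Otherwise write $N=N_1+N_2$, where $N_1\le s$ comes from the coordinates that exceed $\delta$. Then $\Pr(N_2=j)\le(K\epsilon')^j$. By \eqref{Qgrow},
\[
E|Q(N)-Q(N_1)|\le2\sum_{j\ge1}(\epsilon/2)^j\le2\epsilon.
\]
Hence $|EQ(N)-\Pr(N_1=0)|\le3\epsilon$. The probability here equals one if $M\le0$, and is at most $\epsilon'$ if $M\ge\delta+2\eta$. Combining the two cases and shifting by $v$, we obtain, for all $\vartheta$ and $v$,
\[
\mathbf 1(v\ge M)-4\epsilon\ \le\ E\hat F(v)\ \le\ \mathbf 1(v>M-\delta-2\eta)+4\epsilon.
\]

\emph{Bias and variance.} Let $M^\circ$ be the point of $[\tilde M-R,\tilde M+R]$ nearest to $M$. The pilot $\tilde M$ is independent of $\hat F$, and $R\epsilon\le\eta$. Integrating the last display gives
\[
M^\circ-\delta-10\eta\le E(\hat M\mid\tilde M)\le M^\circ+8\eta.
\]
Also $E|M^\circ-M|\le E(\tilde M-M)^2/R\le K/(\gamma R)=\eta$. This proves the bias bounds.

For $j\le\min(D,K)$, the coefficient $c_j$ is the $j$th forward difference of $Q$ at zero. Thus $|c_j|\le(2K)^D$, and
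\[
|\hat F|\le(D+1)(2K)^D\{2Ke^{\omega^2/(2\gamma)}\}^D\le\exp\{C\sqrt s\,\ell^3/(\gamma\eta^2)\}.
\]
Finally, $E(\hat M-M)^2\le2K/\gamma+2R^2(1+2\sup|\hat F|)^2$, which gives the variance bound.

\medskip
(b) Each of the two sums in $CI$ has variance at most $T(V+1)$. By Chebyshev's inequality, both are within $\{2T(V+1)/\alpha\}^{1/2}$ of their means with probability at least $1-\alpha$. On this event, part (a) shows that $CI\supseteq\Psi(\theta)$ and
\[
|CI|\le|\Psi(\theta)|+2T(\delta+20\eta)+4\{2T(V+1)/\alpha\}^{1/2}.
\]
Both assertions follow. \qed

\subsection{From one coordinate to all periods}

Let $K\ge4$ and $n=\lfloor K/2\rfloor-1$. Given probability measures $G_0$ and $G_1$, write $G_p=(1-p)G_0+pG_1$ and $f_p=G_p*\phi$, allowing complex $p$. For $p\in[0,1]$, draw $\vartheta_1,\dots,\vartheta_n$ independently from $G_p$. Put
\[
M_+=\max(0,\vartheta_1,\dots,\vartheta_n),\qquad \mu(p)=E_pM_+.
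\]

\begin{lemma}\label{lem:low}
Suppose that $E_pM_+^2\le R^2$ for $p\in[0,1]$, and that $\|f_p\|_1^n\le A$ for complex $|p|\le r$, where $r\ge2$. Let the integer $D\ge1$ satisfy $TAr^{-D}\le1/10$. Then, for every $p_1\in[0,1]$,
\[
\Ex(K,T)\ge\mu(p_1)-\mu(0)-2D^2Rp_1-20R/\sqrt T.
\]
\end{lemma}

\begin{proof}
Let $P$ be the best uniform approximation to $\mu$ on $[0,1]$ by a polynomial of degree at most $D$, and let $d$ be its error. Since $0\le\mu\le R$, we have $d\le R/2$ and $|P-R/2|\le R$. Markov's inequality for polynomials gives $|P'|\le2D^2R$. Hence
\[
2d\ge\mu(p_1)-\mu(0)-2D^2Rp_1.
\]
By the Hahn--Banach theorem, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments through order $D$, whose means $\mu_j=\int\mu\,d\nu_j$ satisfy $\mu_1-\mu_0=2d$.

A \emph{block} of type $j$ is obtained by drawing $p$ from $\nu_j$ and then $\vartheta$ from $G_p^{\otimes n}$. For a function $\varphi$ on $\Rl^n$ with $|\varphi|\le1$, the polynomial $p\mapsto\int\varphi f_p^{\otimes n}$ is bounded by $A$ on $|p|\le r$. Its $i$th coefficient is therefore at most $Ar^{-i}$ in absolute value. The terms of degree at most $D$ have the same mean under $\nu_0$ and $\nu_1$. So the laws of noisy blocks of the two types are within $\sum_{i>D}Ar^{-i}\le Ar^{-D}$ in $L^1$.

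Under prior $j$, draw two independent blocks $\vartheta,\vartheta'$ of type $j$ for each period. Let the control trends in that period be
\[
(\Gamma,\ \Gamma+\vartheta_1,\dots,\Gamma+\vartheta_n,\ -\Gamma,\ -\Gamma-\vartheta_1',\dots,-\Gamma-\vartheta_n'),
\]
with an extra zero if $K$ is odd. Set $\theta_{t0}=0$. The two marginal laws of the data are within $TAr^{-D}\le0.1$ in total variation.

Choose $\Gamma>0$ so large that, under either prior, all draws exceed $-\Gamma$ with probability at least $0.99$. On that event, $|\Psi|/(2T)-\Gamma$ is the average of $2T$ independent copies of $M_+$. By Chebyshev's inequality, $|\Psi|/(2T)$ is within $10R/\sqrt T$ of $\Gamma+\mu_j$ with probability at least $0.98$ under prior $j$.

Let $CI$ be valid, and let $x>e(CI)$. The interval contains both ends of $\Psi$ with probability at least $1-2\alpha$. The event
\[
|CI|/(2T)\ge\Gamma+\mu_1-10R/\sqrt T
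\]
thus has probability at least $0.48$ under prior $1$, and at least $0.38$ under prior $0$. Under prior $0$, the event
\[
|CI|/(2T)\le\Gamma+\mu_0+10R/\sqrt T+x
\]
has probability at least $0.73$. The two events must intersect, so $x\ge2d-20R/\sqrt T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Upper bound.} For $a=0$, use \eqref{IU}. Otherwise fix $0<b<\min(a,1/2)$ and $x_0\in(0,1)$ with $u(x_0)>-b/(1-b)$. Apply Lemma~\ref{lem:one}(a) with $\Lambda=(1-b)\log K$, so that $h=K^{b-1}$. If $\beta$ is small enough, then $Sg\ge K^{-b+b'}$ on $[x_0\tau,\infty)$ for some fixed $b'\in(0,b)$.

Put $s=\lceil12K^{2b-b'}\rceil$, which is at most $K$ for large $K$. For independent $Y_k\sim N(\vartheta_k,1)$, let
\[
W=\prod_{k=1}^K\{1-g(Y_k)\}.
\]
If all $\vartheta_k\le0$, the inequality $1/(1-g)\le1+g+2g^2$ gives $EW^{-1}\le\exp(3K^b)$. If more than $s$ of the $\vartheta_k$ exceed $x_0\tau$, then $EW\le\exp(-12K^b)$, because $Sg\ge0$ everywhere. The rule $\mathbf 1\{W\ge\exp(-6K^b)\}$ therefore has both errors at most $\exp(-3K^b)$.

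Fix $\gamma\in(0,1/3]$, and let $\chi$ be this rule applied to $Y=\sqrt{1-2\gamma}\,X^{(2)}$. Take $\delta=x_0\tau/\sqrt{1-2\gamma}$ and $\eta=1$. Since $\sqrt s\,\ell^3=o(K^b)$, Proposition~\ref{prop:up} applies for large $K$, with $\log V=o(K^b)$. Eventually $\log T\ge K^b$, so $V/T\to0$. Hence
\[
\limsup\frac{\Ex(K,T)}{\sqrt{2\log K}}\le\frac{x_0\sqrt{1-b}}{\sqrt{1-2\gamma}}.
\]
Let $\gamma\downarrow0$, then $x_0\downarrow u^{-1}\{-b/(1-b)\}$, and finally $b\uparrow\min(a,1/2)$. The right side tends to $\rho(a)$.

\medskip
\emph{Lower bound.} We may assume that $a<1/2$. By passing to subsequences, we may also assume that either $T\to\infty$ or $T$ is bounded.

Suppose that $T\to\infty$. Fix $a<b<1/2$ and $x_0\in(0,1)$ with $u(x_0)<-b/(1-b)$. Set
\[
\Lambda=(1-b)\log K,\quad q=K^{2b-1}\log^4K,\quad D=\lceil K^b\log K\rceil,\quad p_1=K^{-2b}/\log^3K.
\]
For large $K$ we have $q\le1$ and $h/q=K^{-b}/\log^4K>3e^{\Lambda u(x_0)}$. Take $G_0$ and $G_1$ from Lemma~\ref{lem:one}(b).

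Every complex $z$ satisfies $|1+z|\le1+\mathrm{Re}\,z+\min(|z|^2/2,2|z|)$. Apply this with $z=p(f_1-f_0)/f_0$, and integrate against $f_0$. We obtain
\[
\|f_p\|_1\le1+4\mathcal D(f_1,f_0)\le1+208h\qquad\text{for }|p|\le2.
\]
Lemma~\ref{lem:low} thus applies with $r=2$, $A=\exp(104K^b)$ and $R=\tau$, and indeed $TA2^{-D}\to0$. Here $\mu(0)=0$, $D^2p_1\to0$, and
\[
\mu(p_1)\ge x_0\tau(1-e^{-np_1q})=x_0\tau\{1-o(1)\}.
\]
Hence $\liminf\Ex(K,T)/\sqrt{2\log K}\ge x_0\sqrt{1-b}$. Let $x_0\uparrow u^{-1}\{-b/(1-b)\}$ and then $b\downarrow a$ to obtain $\rho(a)$.

Now suppose that $T$ is bounded, so that $a=0$. Fix $x_0\in(0,1)$. Let a block of type $0$ be zero. Let a block of type $1$ have one uniformly chosen coordinate equal to $\delta=x_0\sqrt{2\log K}$, and the rest zero. The likelihood ratio of the noisy blocks is $n^{-1}\sum_ke^{\delta Z_k-\delta^2/2}$.

For independent centered variables and $1\le j\le2$, von Bahr and Esseen (1965) show that $E|\sum\xi_k|^j\le2\sum E|\xi_k|^j$. The $j$th absolute central moment of the likelihood ratio is therefore at most $Cn^{1-j}K^{j(j-1)x_0^2}$. This tends to zero when $1<j<\min(2,x_0^{-2})$, so the total variation distance tends to zero. The block maxima are exactly $0$ and $\delta$. The two-prior argument of Lemma~\ref{lem:low} now gives $\Ex(K,T)\ge\delta$ for large $K$. Let $x_0\uparrow1$. \qed

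\subsection{Proof of Theorem~\ref{th:super}}

\emph{Upper bound.} Put $\eta=C_1K^{1/4}(\log L)^{3/2}/\sqrt L$, with $C_1$ a large constant. If $\eta>1$, the result follows from \eqref{IU} and $\log K\le2\log L$.

Otherwise apply Proposition~\ref{prop:up} with $s=K$, $\delta=0$, $\gamma=1/3$ and $\chi\equiv1$. Here $\ell\le4\log L$, so $V\le e^{L/2}$ when $C_1$ is large enough. Thus $\Ex(K,T)\le20\eta+Ce^{-L/4}\le C\eta$.

\medskip
\emph{Lower bound.} We construct $G_0$ and $G_1$ whose difference has no low frequencies. Let $J\ge4$ be an even integer of order $\log K$ such that $KJ^4(2/3)^J\to0$.

Lagrange interpolation at the $J+1$ extrema of $\Cheb_J(2y+1)$ gives a signed measure $\nu$ on $[-1,0]$ with $\int P\,d\nu=P(J^{-2})$ for all polynomials $P$ of degree at most $J$. Its weights alternate in sign, so its total variation is $\Cheb_J(1+2J^{-2})\le e^2$.

Start from the unit mass at $J^{-2}$ minus $\nu$. Replace each atom at $y$ by two atoms of half the weight, at $\arcsin y$ and $\pi-\arcsin y$. Extend the result with period $2\pi$. For a trigonometric polynomial $f$ of degree at most $J$, the function $f(x)+f(\pi-x)$ is a polynomial of degree at most $J$ in $\sin x$. So the Fourier coefficients of the periodic measure vanish at all orders between $-J$ and $J$.

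Multiply this measure by $\{\sin(x/2)/(x/2)\}^J$, whose Fourier transform is supported on $[-J/2,J/2]$. The resulting signed measure $\lambda$ has three properties.
\begin{enumerate}
\item[(i)] Its total variation is at most $C$, and its Fourier transform vanishes on $[-J/2,J/2]$. In particular, its total mass is zero.
\item[(ii)] Its only atom in $(0,3)$ is at $x_*=\arcsin(J^{-2})\ge J^{-2}$. This atom has weight at least $1/4$.
\item[(iii)] $\int_{[3,\infty)}x^2\,d|\lambda|\le C(2/3)^J$.
\end{enumerate}

Let $\omega^2=C_2(\log K+L/\sqrt K)$, with $C_2$ large. Normalize the positive and negative parts of $\lambda$ and dilate them by $J/(2\omega)$, to obtain $G_1$ and $G_0$. The Fourier transform of $G_1-G_0$ vanishes on $[-\omega,\omega]$.

Let $\zeta$ be a fixed smooth function that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Then $f_1-f_0=(G_1-G_0)*k$, where $k$ has Fourier transform $\tilde k(\xi)=e^{-\xi^2/2}\{1-\zeta(\xi/\omega)\}$. Hence
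\[
\|f_1-f_0\|_1\le2\|k\|_1\le C(\|\tilde k\|_2+\|\tilde k'\|_2)\le Ce^{-\omega^2/16}.
\]
For large $C_2$ we may therefore take $r=e^{\omega^2/32}$ and $A=e$ in Lemma~\ref{lem:low}.

Put $\delta=x_*J/(2\omega)\ge1/(2J\omega)$. By (i) and (ii), $G_1\{\delta\}\ge q$ for an absolute constant $q>0$, and $G_0(0,\delta]=0$. By (iii), for $j=0,1$ and large $K$,
\[
n\int_{(\delta,\infty)}x^2\,dG_j\le CKJ^4(2/3)^J\delta^2\le\delta^2/100.
\]
Thus $\mu(0)\le\delta/10$, and we may take $R=2\delta$. For $p_1=1/(nq)$ we have $\mu(p_1)\ge(1-e^{-1})\delta\ge0.6\delta$.

Choose $D=\lfloor c\sqrt K\rfloor$ with $c$ so small that $4D^2p_1\le1/4$. Then $TAr^{-D}\le1/10$ for large $C_2$. Since $T\ge e^{\sqrt K-1}$, Lemma~\ref{lem:low} gives, for large $K$,
\[
\Ex(K,T)\ge\frac\delta4-\frac{40\delta}{\sqrt T}\ge\frac{c}{\log K\,(\log K+L/\sqrt K)^{1/2}}.
\]
The stated bound follows because $\log K+L/\sqrt K\le2(\log K)L/\sqrt K$. \qed

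\subsection{Proof of Corollary~\ref{cor:val}}

For the upper bound with $a>0$, use $T^{-1}\sum_t\hat M_t+\delta/2$, tuned as in the proof of Theorem~\ref{th:main}. Its absolute bias is at most $\delta/2+11$, and its variance tends to zero. For $a=0$, use $T^{-1}\sum_t\max_kX_{tk}-\frac12\sqrt{2\log K}$. Its absolute bias is at most $\frac12\sqrt{2\log K}$, and its variance is at most one.

For the lower bound, assume $a<1/2$. Use the blocks from the proof of Theorem~\ref{th:main}, with one block per stratum padded by zeros. Then $\mathrm{val}(\theta)$ is the average of $T$ independent copies of $M_+$, and the two laws of the data are within $o(1)$ in total variation. When $T\to\infty$, the two Bayes risks of any estimator sum to at least
\[
(\mu_1-\mu_0)\{1-o(1)\}-2\tau/\sqrt T\ \ge\ \{x_0-o(1)\}\tau.
\]
When $T$ is bounded, they sum to at least $\delta\{1-o(1)\}$. The maximum risk is at least half of this sum. Taking the same limits as in the proof of Theorem~\ref{th:main} completes the proof. \qed

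\end{document}
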